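# Single-Copy Entropic Tests for the Many-Copy Conversion Weight of Dynamic Quantum Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Chitambar characterized free convertibility of channels in closed and convex resource theories by inequalities for the free conditional min-entropy (FCME), one for each test channel. Applied to $n$ copies, their criterion uses tests correlated across all copies. We show that, at the exponential scale, tensor powers of single-copy tests suffice. We work in finite dimensions, with free superoperations that are closed under tensor products and relabelling of copies and obey a support condition. Conversion is measured by the largest weight with which the target occurs, unheralded, in a free output. We prove that the decay exponent of this weight equals the largest violation of a regularized FCME inequality by a single-copy subchannel. The one-shot criterion is the case in which copies are processed separately. As a consequence, the regularized logarithmic global robustness, when finite, has an optimal tensor-power witness. If erasing a channel is free, we extend the formula to all permutation-covariant targets. Under the same assumption, first-order FCME inequalities decide whether subexponentially small weight is compatible with vanishing diamond-norm error.

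## I. Introduction

A quantum resource theory (QRT) singles out a class of free transformations and asks which objects they can turn into which. In a dynamic QRT, the objects are channels and the transformations are superchannels. States are included as channels with trivial input. A single number rarely decides convertibility, so one looks for complete families of monotones. In closed and convex theories, support functions provide such families [2]–[4].

Ji and Chitambar [1] gave these monotones an entropic meaning through the FCME, which measures the uncertainty of an observer confined to free transformations. Their main theorem [1, Theorem 1] states that a channel $\Lambda$ is freely convertible to a channel $\Psi$ if and only if conditioning on $\Lambda$ leaves no more uncertainty than conditioning on $\Psi$ about every independent test channel $\Omega$. A fixed family of measure-and-prepare tests is enough. They also expressed the global robustness as a supremum of FCME differences [1, Theorem 3].

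These are one-shot statements. They can be applied to $\Lambda^{\otimes n}$ and $\Psi^{\otimes n}$, but the tests then live on the $n$-fold system, and a new family is needed for each $n$. The obstacle to a single family is nonadditivity, since a tensor product of resource witnesses need not be a witness. Several many-copy results assume that it is one [6], [7], an assumption that fails for entanglement [8]. Restricted entropies are also known not to regularize to the usual ones in general [5]. The generalized Stein lemmas [11]–[13] need no assumption on witnesses, but they optimize over arbitrary $n$-copy tests.

Here we prove that the single-copy tests remain complete in the many-copy limit, with no additivity assumption. The observer acts collectively on all copies, so the entropy is regularized. The test, however, is always of the form $\Omega^{\otimes n}$. Our figure of merit is the *conversion weight*, the largest $p$ for which
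$$\Theta\{\Lambda^{\otimes n}\}=p\,\Psi^{\otimes n}+(1-p)\,\Xi$$
for some free $\Theta$ and some channel $\Xi$. Weight one is deterministic convertibility. For a trivial source, $1/p$ is one plus the global robustness. No flag announces which component occurred.

### A. Main contribution

All results concern finite-dimensional, closed and convex theories with a many-copy extension in the sense of Definition 1.

- The decay exponent of the conversion weight equals the maximum, over single-copy subchannels, of a difference of regularized FCMEs (Theorem 1). Every closed and convex theory has an extension for which this reduces to the criterion of [1]. For general extensions, it yields optimal tensor-power witnesses for the regularized robustness (Corollary 1).
- If erasure is free, tensor-power tests determine the weight of every permutation-covariant target up to a subexponential factor, uniformly in the target (Theorem 2).
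- If erasure is free, vanishing diamond-norm error at weight $e^{-o(n)}$ is characterized by first-order inequalities for filtered measure-and-prepare tests (Theorem 3). For states, with erasure of the source and permutations of its copies also free, these inequalities characterize deterministic conversion by channels of subexponential robustness (Corollary 2).

### B. Organization of the paper

Section II fixes notation. Section III introduces many-copy extensions and the regularized FCME. Section IV states the results and compares them with earlier work, and Section V concludes. Appendix A treats abstract families of positive operators, and Appendix B derives Theorems 1 and 2 from it. Appendix C proves a blowing-up lemma for channels, and Appendix D applies it to vanishing-error conversion.

## II. Preliminaries

### A. Channels and superchannels

All systems are finite dimensional, logarithms are natural, and $\|\cdot\|$ is the operator norm. For a dynamic system $B=(B_0\to B_1)$, let $d_0$ and $d_1$ be the input and output dimensions, and put $d=d_0d_1$. We write $\pi$ for the uniform state and $\Pi[\cdot]=\operatorname{tr}[\cdot]\pi$ for the uniform channel.

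The unnormalized Choi operator of $\Phi$ is $J_\Phi$, and $\Phi\le\Phi'$ means $J_\Phi\le J_{\Phi'}$. A subchannel is a completely positive, trace-nonincreasing map. A superchannel $\Theta$ from $A$ to $B$ acts by
$$J_{\Theta\{\Lambda\}}=\operatorname{tr}_{A_0A_1}[J_\Theta(J_\Lambda^\top\otimes I)].$$
It preserves the order $\le$ and does not increase diamond distance.

Every positive operator on $X\otimes Y$ satisfies
$$Z\le d_X\,I_X\otimes\operatorname{tr}_XZ.\tag{1}$$

For positive operators, let $F(\xi,\sigma)=\|\sqrt\xi\sqrt\sigma\|_1^2$. This function is multiplicative, homogeneous and monotone in each argument, and nondecreasing under channels [24]. For a state $\xi$ and $\omega>0$, the Cauchy–Schwarz and Powers–Størmer inequalities give
$$F(\xi,\sigma)\le\operatorname{tr}[\omega^{-1}\xi]\operatorname{tr}[\omega\sigma],\qquad
\big|\sqrt{F(\xi,\sigma)}-\sqrt{F(\xi,\sigma')}\big|\le\|\sigma-\sigma'\|_1^{1/2}.\tag{2}$$

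### B. Permutation symmetry

An operator on $X^{\otimes n}$ is *symmetric* if it commutes with all permutations of the $n$ sites. The twirl $\mathcal T$ averages over these permutations. Let $R$ be a copy of $X$, let $P_n$ project onto the symmetric subspace of $(X\otimes R)^{\otimes n}$, and put $N=\operatorname{tr}P_n\le(n+1)^{d_X^2}$. We use three standard facts [17], [24].

- **(S1)** *Schur–Weyl duality.* The operators $u^{\otimes n}$ with $u$ unitary span the symmetric operators, and their commutant is spanned by the permutations. The twirl factors as $\mathcal T=\mathcal G'\circ\mathcal G$, with channels $\mathcal G$ and $\mathcal G'$, through a system of dimension at most $N$.
- **(S2)** Every symmetric state has a purification in the range of $P_n$. Moreover, $P_n=N\int\psi^{\otimes n}d\psi$, where $\psi$ is a uniformly random pure state.
- **(S3)** *De Finetti theorem.* The $k$-site marginal of a symmetric state on $X^{\otimes n}$ is within $4kd_X^2/n$, in trace norm, of a mixture of states $\omega^{\otimes k}$.

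The eigenprojections of a symmetric Hermitian operator are symmetric. Each of its eigenvalues is therefore its expectation in some symmetric state.

## III. Many-Copy Extensions of a Resource Theory

### A. Axioms

As in [1], a closed and convex dynamic QRT consists of closed convex sets $\mathcal S^{A\Rightarrow B}$ of superchannels that contain the identities and are closed under composition. We take the sets under consideration to be nonempty.

**Definition 1.** A **many-copy extension** of $\mathcal S$ consists of closed convex sets $\mathcal S_n^{A\Rightarrow B}$ of superchannels from $A^n$ to $B^n$, with $\mathcal S_1=\mathcal S$, such that:

1. each $\mathcal S_n$ contains the identities and is closed under composition;
2. $\mathcal S_n^{A\Rightarrow B}\otimes\mathcal S_m^{A\Rightarrow B}\subseteq\mathcal S_{n+m}^{A\Rightarrow B}$;
3. $\mathcal S_n^{A\Rightarrow B}$ is invariant under simultaneous relabelling of the copies of $A$ and $B$;
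4. there is $\Theta_0\in\mathcal S^{A\Rightarrow B}$ with $\operatorname{supp}J_\Theta\subseteq\operatorname{supp}J_{\Theta_0}^{\otimes n}$ for all $n$ and all $\Theta\in\mathcal S_n^{A\Rightarrow B}$.

We say that **erasure is free** on $B$ if $\mathcal D\{\Phi\}=\operatorname{tr}[\Phi[\pi]]\,\Pi$ belongs to $\mathcal S^{B\Rightarrow B}$.

Erasing the copies in a set $S\subseteq[n]$ acts on Choi operators as
$$\mathcal D_SZ=d^{-|S|}I_S\otimes\operatorname{tr}_SZ .$$

There are two basic examples.

- The *local extension* takes $\mathcal S_n$ to be the convex hull of the products $\Theta_1\otimes\cdots\otimes\Theta_n$. It exists for every closed and convex QRT, with $\Theta_0$ any element of maximal support.
- The *collective extension* takes $\mathcal S_n^{A\Rightarrow B}=\mathcal S^{A^n\Rightarrow B^n}$. It exists whenever $\mathcal S$ is closed under tensor products and relabelling, and both discarding a channel and preparing $\Pi$ are free. One can then choose $J_{\Theta_0}\propto I$, and erasure is free. Separable operations, PPT operations and the closure of LOCC are static examples.

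### B. Conversion weight and regularized FCME

**Definition 2.** For channels $\Lambda_n$ on $A^n$ and $\Psi_n$ on $B^n$, the **conversion weight** is
$$p(\Lambda_n\to\Psi_n)=\max\{p\ge0:\ p\Psi_n\le\Theta\{\Lambda_n\}\text{ for some }\Theta\in\mathcal S_n^{A\Rightarrow B}\}.$$
The **conversion exponent** of channels $\Lambda$ on $A$ and $\Psi$ on $B$ is
$$\Delta(\Lambda\to\Psi)=\lim_{n\to\infty}-\tfrac1n\log p(\Lambda^{\otimes n}\to\Psi^{\otimes n}).$$

Comparing traces shows that $p\le1$, with equality exactly when a deterministic free conversion exists. For pairs of states, domination of this kind underlies relative submajorization and its application to strong converse exponents [9], [10].

We use the dual form of the FCME from [1]. For a subchannel $\Omega$ on a replica $\tilde B$ of $B$, write
$$H_n(\Lambda_n;\Omega):=H_{\min}^{\mathcal S_n}(\tilde B^n|A^n)_{\Lambda_n\otimes\Omega^{\otimes n}}
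=n\log d_0-\log\max_{\Theta\in\mathcal S_n^{A\Rightarrow B}}\operatorname{tr}\big[(J_\Omega^\top)^{\otimes n}J_{\Theta\{\Lambda_n\}}\big].\tag{3}$$

**Definition 3.** The **regularized FCME** is $\bar H(\Lambda;\Omega)=\lim_n\frac1nH_n(\Lambda^{\otimes n};\Omega)$.

To see that both limits exist, let $X_\Lambda=\operatorname{supp}J_{\Theta_0\{\Lambda\}}$. By Axiom 4, every $J_{\Theta\{\Lambda^{\otimes n}\}}$ is supported in $X_\Lambda^{\otimes n}$. Each of the sequences $-\log p$ and $H_n$ is therefore always finite or always $+\infty$. Both are subadditive by Axiom 2, so Fekete's lemma applies.

**Proposition 1.** For all $\Lambda_n$, $\Psi_n$ and $\Omega$,
$$H_n(\Lambda_n;\Omega)\le H_n(\Psi_n;\Omega)-\log p(\Lambda_n\to\Psi_n).$$

*Proof.* If $p\Psi_n\le\Theta\{\Lambda_n\}$, then $p\,\Theta'\{\Psi_n\}\le(\Theta'\circ\Theta)\{\Lambda_n\}$ for every free $\Theta'$. Insert this in (3). ∎

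## IV. Resource Characterization with the Regularized FCME

Throughout this section, $\mathcal S$ is a closed and convex dynamic QRT with a fixed many-copy extension.

### A. Exact many-copy conversion

Proposition 1 bounds the exponent from below by a difference of entropies. Our main theorem says that one single-copy test makes the bound tight.

**Theorem 1.** *Let $\Lambda$ and $\Psi$ be channels on $A$ and $B$. Then, in $[0,\infty]$,*
$$\Delta(\Lambda\to\Psi)=\max_\Omega\big[\bar H(\Lambda;\Omega)-\bar H(\Psi;\Omega)\big],\tag{4}$$
*where $\Omega$ ranges over subchannels on one copy of $B$ with $\bar H(\Psi;\Omega)<\infty$. In particular, $p(\Lambda^{\otimes n}\to\Psi^{\otimes n})=e^{-o(n)}$ if and only if $\bar H(\Lambda;\Omega)\le\bar H(\Psi;\Omega)$ for every subchannel $\Omega$.*

The proof is in Appendix B-1.

Let us see how Theorem 1 contains the criterion of [1]. In the local extension, $\bar H=H_1$ and the weight is multiplicative (Appendix B-1). Thus (4) becomes
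$$-\log p(\Lambda\to\Psi)=\max_\Omega\big[H_1(\Lambda;\Omega)-H_1(\Psi;\Omega)\big].\tag{5}$$
The left side vanishes exactly when $\Lambda$ is freely convertible to $\Psi$. For this one-shot question, channel tests can replace subchannel tests. Indeed, rescaling $J_\Omega$ by a positive number and adding a term $Y\otimes I_{B_1}$ preserves the comparison, and every subchannel can be made into a channel in this way.

Identity (5) is ordinary convex duality, in the spirit of [2]–[4]. For a general extension, duality only produces an arbitrary operator on $n$ copies. The content of Theorem 1 is that a tensor power does equally well in the exponent.

A related result is due to Perry, Vrana and Werner [10], who characterize asymptotic relative submajorization of pairs of states by sandwiched Rényi divergences. Their monotones are in closed form, while (4) applies to every theory satisfying Definition 1.

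### B. Resource global robustness

Let $\mathcal C_n$ be the set of channels on $B^n$ that $\mathcal S_n$ produces from the trivial system. The global robustness is given by
$$1+R_{\rm glob}^{\mathcal C_n}(\Psi_n)=\min\{\lambda:\Psi_n\le\lambda\Phi,\ \Phi\in\mathcal C_n\}.$$
The free min-mutual information $I_{\min}$ of [1] is the FCME with trivial conditioning minus the FCME conditioned on the resource.

**Corollary 1.** *Let $\Psi$ be a channel on $B$ of finite global robustness. Then, with $\Omega$ as in Theorem 1,*
$$\lim_{n\to\infty}\tfrac1n\log\big(1+R_{\rm glob}^{\mathcal C_n}(\Psi^{\otimes n})\big)
=\max_\Omega\lim_{n\to\infty}\tfrac1nI_{\min}^{\mathcal S_n}(B^n;\tilde B^n)_{\Psi^{\otimes n}\otimes\Omega^{\otimes n}}.$$
*This value equals $\log\operatorname{tr}[\omega J_\Psi]$ for an operator $\omega\ge0$ on $B_0B_1$ satisfying*
$$\operatorname{tr}[\omega^{\otimes n}J_\Phi]\le1\quad\text{for all }n\text{ and all }\Phi\in\mathcal C_n.\tag{6}$$

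The proof is in Appendix B-1.

Corollary 1 is a regularized form of [1, Theorem 3], with subchannels on a fixed system in place of channels on unbounded systems. It also bears on additivity. A familiar way to prove that $\log(1+R_{\rm glob})$ is additive on the powers of $\Psi$ is to find an optimal single-copy witness that satisfies (6). Corollary 1 shows that such a witness exists whenever additivity holds. Unlike the additivity criteria of [7], it does not assume that witnesses are closed under tensor products.

### C. Correlated targets

Call a channel on $B^n$ *permutation covariant* if its Choi operator is symmetric.

**Theorem 2.** *Suppose that erasure is free on $B$, and let $\Lambda$ be a channel on $A$. For each $\varepsilon>0$ there is a constant $C$ such that, for every $n$ and every permutation-covariant channel $\Psi_n$ on $B^n$,*
$$0\le-\log p(\Lambda^{\otimes n}\to\Psi_n)-\max_{\Omega\ne0}\big[H_n(\Lambda^{\otimes n};\Omega)-H_n(\Psi_n;\Omega)\big]\le\varepsilon n+C .$$
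*The maximum is over subchannels on one copy of $B$.*

The proof is in Appendix B-2.

By twirling, the best target in a diamond-norm ball around $\Psi^{\otimes n}$ can be chosen permutation covariant. Theorem 2 therefore covers approximate conversion at every error level, with a test family of $d^2$ real parameters. Its proof adds to that of Theorem 1 a comparison between a submultiplicative norm and a supremum norm. Finski [14] established such comparisons for section rings. We derive the case we need from the holomorphic functional calculus.

### D. Vanishing error

Once errors are allowed, the inequalities of Theorem 1 are no longer necessary. For example, let the free operations be unital channels, and let $\rho$ and $\tau$ have spectra $(\frac12,\frac12,0)$ and $(\frac35,\frac15,\frac15)$. Comparing largest eigenvalues gives $p(\rho^{\otimes n}\to\tau^{\otimes n})\le(5/6)^n$. Yet $\tau$ has the larger entropy, so $\rho^{\otimes n}$ majorizes the normalized typical part of $\tau^{\otimes n}$ for large $n$.

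The inequalities that survive are those for infinitesimally informative tests. Fix an informationally complete POVM $\{M_i\}$ on $B_0$ with linearly independent elements. Given a state $\varphi$ on $B_0$ and states $\omega_i$ on $B_1$, define
$$\Omega_t[\cdot]=\sum_i\operatorname{tr}\big[M_i\sqrt\varphi\,(\cdot)\sqrt\varphi\big]\big((1-t)\pi+t\omega_i\big),\qquad0\le t\le1.\tag{7}$$
These are the measure-and-prepare tests of [1], preceded by a filter. Every $\Lambda$ has $\bar H(\Lambda;\Omega_0)=\log d$.

For a channel $\Phi$ on $B^n$, let
$$\Phi^\varphi=\sqrt\varphi^{\,\otimes n}J_\Phi\sqrt\varphi^{\,\otimes n}.$$
This is the output of $\Phi$ on $n$ copies of a purification of $\varphi^\top$.

**Theorem 3.** *Suppose that erasure is free on $B$, and let $\Lambda$ and $\Psi$ be channels on $A$ and $B$. Then the derivatives below exist, and the following are equivalent.*

1. *There are channels $\Psi_n$ with $\|\Psi_n-\Psi^{\otimes n}\|_\diamond\to0$ and $p(\Lambda^{\otimes n}\to\Psi_n)=e^{-o(n)}$.*
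2. *For every family (7),*
$$\frac{d}{dt}\Big|_{t=0^+}\bar H(\Lambda;\Omega_t)\le\frac{d}{dt}\Big|_{t=0^+}\bar H(\Psi;\Omega_t).$$
3. *For every state $\varphi$ on $B_0$,*
$$\max_{\Theta\in\mathcal S_n^{A\Rightarrow B}}F\big((\Psi^\varphi)^{\otimes n},\Theta\{\Lambda^{\otimes n}\}^\varphi\big)=e^{-o(n)}.$$
4. *For every $\delta>0$ there is $c>0$ such that, for all large $n$, some channel $\Psi_n$ satisfies $\|\Psi_n-\Psi^{\otimes n}\|_\diamond\le e^{-cn}$ and $p(\Lambda^{\otimes n}\to\Psi_n)\ge e^{-\delta n}$.*

The proof is in Appendix D-2.

The equivalence of Statements 1 and 4 also follows from the channel Stein lemma of Gao, Ji and Liu [13], which identifies both with the vanishing of a regularized channel relative entropy. That quantity involves inputs entangled across all copies. Statements 2 and 3 show that single-copy tests, or tensor-power inputs, decide the same question. In Statement 3 the superchannel may even depend on the input. For states, the passage from Statement 3 to Statement 1 is close to the Rényi continuity theorem of Grinko and Lami [16]. Our proof uses neither result.

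For states, the unheralded mixture can be replaced by a deterministic conversion. Write $\mathcal O_n$ for the static part of $\mathcal S_n$.

**Corollary 2.** *Let $\rho$ and $\tau$ be states on $A_1$ and $B_1$. Suppose that erasure is free on both systems and that the permutations of the copies of $A_1$ belong to $\mathcal O_n$. Then the statements of Theorem 3 hold for $\rho$ and $\tau$ if and only if there are channels $\mathcal E_n$ with*
$$\|\mathcal E_n[\rho^{\otimes n}]-\tau^{\otimes n}\|_1\to0,\qquad\log\big(1+R_{\rm glob}^{\mathcal O_n}(\mathcal E_n)\big)=o(n).$$

The proof is in Appendix D-3.

The channels $\mathcal E_n$ need not be free. They resemble the asymptotically resource-nongenerating operations of Brandão and Gour [23], but their robustness is measured against the given class of operations, which need not be maximal.

## V. Conclusions and Discussions

### A. Summary of results

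For every many-copy extension of a closed and convex QRT, the regularized FCME of single-copy tests determines the conversion exponent exactly. When erasure is free, it also determines the weights of permutation-covariant targets up to subexponential factors. Under that assumption, its derivatives at uninformative tests decide vanishing-error conversion at weight $e^{-o(n)}$.

### B. Open questions and outlook

Our results remove the $n$-copy optimization over tests, but not the regularization of the entropy. The compactness argument behind Theorem 1 gives no convergence rate, and it would be useful to find theories in which $\bar H$ can be computed.

The conversion weight is unheralded. We have not characterized heralded many-copy conversion or strictly free deterministic asymptotic conversion. Finally, Corollary 2 is proved only for states, and we do not know whether it has an analogue for superchannels.

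## Appendix A. Multiplicative Families of Operators

Let $X$ be a finite-dimensional Hilbert space. A *multiplicative family* consists of nonempty compact convex sets $\mathcal M_n$ of positive operators on $X^{\otimes n}$ such that:

- each $\mathcal M_n$ is closed under permutations;
- $\mathcal M_n\otimes\mathcal M_m\subseteq\mathcal M_{n+m}$;
- $\operatorname{tr}\sigma\le b^n$ on $\mathcal M_n$, for a constant $b$;
- $\mathcal M_1$ contains a positive definite operator.

For $Z$ on $X^{\otimes n}$ and $W$ on $X$, write $Z(W)=\operatorname{tr}[ZW^{\otimes n}]$. For symmetric operators, put $Y\vee Z=\mathcal T(Y\otimes Z)$. This product is bilinear, commutative and associative. It preserves positivity and satisfies $(Y\vee Z)(W)=Y(W)Z(W)$.

For $Z\ge0$ and a state $\omega$, define
$$\mu(Z)=\min\{\lambda\ge0:Z\le\lambda\sigma,\ \sigma\in\mathcal M_n\},\qquad
h_n(\omega)=\max_{\sigma\in\mathcal M_n}\sigma(\omega).$$
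The function $\mu$ is monotone, and it is submultiplicative under $\vee$. By Fekete's lemma,
$$h(\omega):=\lim_nh_n(\omega)^{1/n}=\sup_nh_n(\omega)^{1/n}\in(0,b].$$
As a supremum of continuous functions, $h$ is lower semicontinuous.

### 1. A spectral radius formula

**Proposition 2.** *For every symmetric $Z\ge0$ on $X^{\otimes n}$,*
$$\lim_{j\to\infty}\mu(Z^{\vee j})^{1/j}=s(Z):=\max_{\omega\text{ state}}\frac{Z(\omega)}{h(\omega)^n}.$$

The proof uses de Finetti's theorem as an operator version of Pólya's positivity theorem. It then iterates a catalytic inequality, a device familiar from Strassen's theory of asymptotic spectra [21].

*Proof.* The limit exists by submultiplicativity, and the maximum exists by semicontinuity. The inequality $Z(\omega)^j\le\mu(Z^{\vee j})h(\omega)^{nj}$ shows that the limit is at least $s(Z)$. For the converse, fix $r>s(Z)$.

*Step 1: one operator for all tests.* Each state $\omega$ satisfies $Z(\omega)<r\,h(\omega)^n$. Hence there are an integer $l$ and an operator $\sigma'\in\mathcal M_{nl}$, symmetric after twirling, with
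$$2Z(\omega)^l<r^l\sigma'(\omega).$$
This inequality persists near $\omega$. By compactness, finitely many pairs $(l_i,\sigma_i)$, $1\le i\le q$, cover all states.

Choose a common multiple $L$ of the $l_i$ with $2^{L/l_i}\ge q$ for all $i$, and set
$$\sigma=\frac1q\sum_i\sigma_i^{\vee L/l_i}\in\mathcal M_{nL}.$$
If $\omega$ is covered by the $i$th pair, then
$$r^L\sigma(\omega)\ge\frac1q\big(r^{l_i}\sigma_i(\omega)\big)^{L/l_i}>Z(\omega)^L.$$
Thus $Y=r^L\sigma-Z^{\vee L}$ satisfies $Y(\omega)\ge\eta$ on all states, for some $\eta>0$.

*Step 2: an operator inequality.* Let $I_m=I^{\otimes m}$. The least eigenvalue of $Y\vee I_m$ is the expectation of $Y$ in the $nL$-site marginal of a symmetric state. By (S3), it is at least
$$\eta-\frac{4nLd_X^2\|Y\|}{nL+m}.$$
Fix $m=nk$ large enough to make this nonnegative. Then
$$Z^{\vee L}\vee I_m\le r^L\,\sigma\vee I_m .$$

*Step 3: iteration.* Multiplication by a positive operator under $\vee$ preserves order. By induction,
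$$Z^{\vee Lj}\vee I_m\le r^{Lj}\,\sigma^{\vee j}\vee I_m\qquad\text{for all }j.$$
Since $Z^{\vee k}\le\|Z\|^kI_m$, we obtain
$$\mu\big(Z^{\vee(Lj+k)}\big)\le\|Z\|^k\mu(I_m)\,r^{Lj}.$$
Take roots, let $j\to\infty$, and then let $r\downarrow s(Z)$. ∎

### 2. A uniform bound

We need the Shilov–Arens–Calderón–Waelbroeck theorem [20]: *if $a_1,\dots,a_m$ belong to a commutative unital complex Banach algebra and $O\subseteq\mathbb C^m$ is an open neighbourhood of their joint spectrum, then there is a continuous unital homomorphism from the holomorphic functions on $O$ to the algebra that sends $z_i$ to $a_i$.* Continuity refers to locally uniform convergence. In particular, there is a constant $C$ with $\|f(a)\|\le C\sup_O|f|$ for all polynomials $f$.

**Proposition 3.** *Let $d=\dim X$, and suppose that every $\mathcal M_n$ is closed under the maps $\mathcal D_S$. For each $\varepsilon>0$ there is $C$ such that*
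$$\mu(Z)\le C(1+\varepsilon)^ns(Z)$$
*for all $n$ and all symmetric $Z\ge0$ on $X^{\otimes n}$.*

*Proof.* *Step 1: a Banach algebra.* Extend $\mu$ to arbitrary operators by
$$\mu(Z)=\min\left\{\lambda\ge0:\begin{pmatrix}\lambda\sigma&Z\\Z^\dagger&\lambda\sigma\end{pmatrix}\ge0\text{ for some }\sigma\in\mathcal M_n\right\}.$$
The block condition is equivalent to $Z=\sqrt\sigma\,G\sqrt\sigma$ with $\|G\|\le\lambda$. So the extension agrees with the earlier definition on positive operators, is submultiplicative under $\otimes$, and satisfies $\|Z\|_1\le b^n\mu(Z)$. Convexity of $\mathcal M_n$ makes it a norm. It is permutation invariant, so twirling does not increase it.

Complete the direct sum of the spaces of symmetric operators, over $n\ge0$, under the sum of these norms. With the product $\vee$, this is a commutative unital Banach algebra. The map $Z\mapsto Z(\cdot)$ identifies its dense subalgebra with the polynomials in the entries of $W$. Characters have norm one, so the joint spectrum of the coordinate functions is
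$$\Sigma=\{W:\ |Z(W)|\le\mu(Z)\text{ for all }n\text{ and all }Z\text{ on }X^{\otimes n}\}.$$
Nonsymmetric $Z$ may be included here because $Z(W)=(\mathcal TZ)(W)$.

*Step 2: $\Sigma$ lies in the interior of $(1+\varepsilon)\Sigma$.* For single-site operators $V$ and $Y$, we claim that
$$\mu\big(Y^{\otimes S}\otimes\operatorname{tr}_S[V^{\otimes S}Z]\big)\le(d\,\|V\|\,\|Y\|)^{|S|}\mu(Z).\tag{8}$$
It suffices to treat contractions. Conjugate the block matrix by $\operatorname{diag}(V^{\otimes S},I)$, apply $I_S\otimes\operatorname{tr}_S$ to each block, and conjugate by $\operatorname{diag}(Y^{\otimes S},I)$. The result is positive, and both diagonal blocks are at most $\lambda d^{|S|}\mathcal D_S\sigma$. This proves (8).

The set $\Sigma$ contains the ball $\|W\|\le1/b$, so $0$ is an interior point. Now let $0\ne W\in\Sigma$, and choose a unitary $Y$ with $\operatorname{tr}[YW]=\|W\|_1$. Evaluating the operator in (8) at $W$ gives
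$$\big|\operatorname{tr}[Z(V^{\otimes S}\otimes W^{\otimes S^c})]\big|\le\big(d\|V\|/\|W\|_1\big)^{|S|}\mu(Z).$$
Summing over $S$ yields
$$|Z(W+V)|\le\big(1+d\|V\|/\|W\|_1\big)^n\mu(Z).$$
Hence $W+V\in(1+\varepsilon)\Sigma$ for all small $V$.

*Step 3: functional calculus.* Apply the quoted theorem on the interior of $(1+\varepsilon)\Sigma$. By homogeneity,
$$\mu(Z)\le C(1+\varepsilon)^n\sup_{W\in\Sigma}|Z(W)|.$$
For $W\in\Sigma$ we have $|Z(W)|^j\le\mu(Z^{\vee j})$ for every $j$. Proposition 2 therefore bounds the supremum by $s(Z)$. ∎

## Appendix B. Entropic Formulas for the Conversion Weight

Let $\mathcal R_n=\{\Theta\{\Lambda^{\otimes n}\}:\Theta\in\mathcal S_n^{A\Rightarrow B}\}$, and let $\mathcal M_n$ be the set of its Choi operators. This is a multiplicative family on $X_\Lambda$ with $b=d_0$. Every state $\omega$ on $B_0B_1$ equals $J_\Omega^\top$ for some subchannel $\Omega$.

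### 1. Proofs of Theorem 1 and Corollary 1

By Proposition 1, each difference in (4) is at most $\Delta(\Lambda\to\Psi)$. It remains to find a test that attains this value.

Suppose first that $J_\Psi$ is not supported in $X_\Lambda$. Take $\omega$ proportional to the projector onto $X_\Lambda^\perp$. Then $\bar H(\Lambda;\Omega)=\infty$ and $\bar H(\Psi;\Omega)<\infty$, so both sides of (4) are infinite.

Otherwise, apply Proposition 2 with $n=1$ and $Z=J_\Psi$. Here $Z^{\vee j}=J_\Psi^{\otimes j}$, and $\mu(J_\Psi^{\otimes j})$ is the reciprocal of the conversion weight. So some state $\omega$ satisfies
$$e^{\Delta(\Lambda\to\Psi)}=\frac{\operatorname{tr}[\omega J_\Psi]}{h(\omega)}.\tag{9}$$
By (3), $\bar H(\Lambda;\Omega)=\log d_0-\log h(\omega)$. The identity superchannel gives $\bar H(\Psi;\Omega)\le\log d_0-\log\operatorname{tr}[\omega J_\Psi]$. Subtracting proves Theorem 1.

For Corollary 1, take the trivial source. Then (4) is the stated identity, and by (9) the operator $\omega/h(\omega)$ is the required witness. ∎

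We also verify the claims made for the local extension. There $h_n=h_1^n$, so $\bar H=H_1$. Write $p_n=p(\Lambda^{\otimes n}\to\Psi^{\otimes n})$, and let $0<\lambda<1/p_1$. The closed convex set $\{Z:Z\le\lambda\sigma,\ \sigma\in\mathcal M_1\}$ does not contain $J_\Psi$. A separating functional is an operator $\omega\ge0$ with $\operatorname{tr}[\omega J_\Psi]>\lambda h_1(\omega)$. Testing with $\omega^{\otimes n}$ gives $p_n\le\lambda^{-n}$. Together with supermultiplicativity, this shows that $p_n=p_1^n$.

### 2. Proof of Theorem 2

Since erasure is free, $X_\Lambda=B_0B_1$ and each $\mathcal M_n$ is closed under the maps $\mathcal D_S$. The entropy difference is finite, continuous and scale invariant for $\Omega\ne0$, so its maximum $G$ exists. The left inequality is Proposition 1.

For the right inequality, put $Z=J_{\Psi_n}$. Using $h_n\le h^n$ and then the identity superchannel,
$$s(Z)\le\max_\omega\frac{Z(\omega)}{h_n(\omega)}\le e^{G}.$$
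Since $\mu(Z)=1/p(\Lambda^{\otimes n}\to\Psi_n)$, Proposition 3 completes the proof. ∎

## Appendix C. A Blowing-Up Lemma for Channels

The use of low-degree polynomials to approximate tensor-power projectors follows recent quantum blowing-up arguments [15]. Related local corrections and trace completions appear in [13]. The operator $T_n$ below comes from the postselection technique [18], and averaging over purifications is the idea behind the random purification channel [22]. We combine these tools to pass from tensor-power inputs to the operator norm.

### 1. Tools

**Polynomials.** For $2^{-n}\le\epsilon\le1/3$, the function $x_1\cdots x_n$ on $\{0,1\}^n$ can be approximated within $\epsilon$ by a real polynomial of degree $O(\sqrt{n\log(1/\epsilon)})$ [19]. We may take this polynomial to be symmetric and multilinear. By Möbius inversion, its coefficients satisfy $|a_S|\le2^{|S|+1}$.

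For $\epsilon=e^{-\kappa n}$, the degree is $O(\sqrt\kappa\,n)$. Consequently, for each $\delta>0$ there is $\kappa(\delta)>0$ such that, for all large $n$, there are coefficients $a_S$ depending only on $|S|$ with
$$\max_{x\in\{0,1\}^n}\Big|\sum_Sa_S\prod_{i\in S}x_i-\prod_{i=1}^nx_i\Big|\le e^{-\kappa(\delta)n},\qquad\sum_S|a_S|\,d^{2|S|}\le e^{\delta n}.\tag{10}$$
The first bound also holds in operator norm when the $x_i$ are commuting orthogonal projectors.

**A norm on dilations.** Let $\mathcal R$ be a nonempty compact convex set of channels on $B^n$, closed under relabelling and under all $\mathcal D_S$. Then $\Pi^{\otimes n}\in\mathcal R$. Let $E$ have dimension $d$. For $W:B_0^n\to B_1^nE^n$, define
$$\mathcal A_W=\operatorname{tr}_{E^n}[W(\cdot)W^\dagger],\qquad
\nu(W)^2=\min\{\lambda\ge0:\mathcal A_W\le\lambda\Phi,\ \Phi\in\mathcal R\}.$$
We identify $W$ with the vector $\sum_a|a\rangle\otimes W|a\rangle$ in $(B_0B_1E)^{\otimes n}$. The function $\nu$ has three properties.

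- **(N1)** It is a permutation-invariant norm with $\|W\|\le\nu(W)$. The triangle inequality follows from convexity and
$$|v+w\rangle\langle v+w|\le q^{-1}|v\rangle\langle v|+(1-q)^{-1}|w\rangle\langle w|,\qquad q=\frac{\nu(v)}{\nu(v)+\nu(w)}.$$
- **(N2)** If $G$ acts on $E^n$, then $\nu(GW)\le\|G\|\,\nu(W)$.
- **(N3)** If an operator $\mathcal L$ acts only on the sites $S$ of the vector $W$, then $\nu(\mathcal LW)\le d^{|S|}\|\mathcal L\|\,\nu(W)$.

To check (N3), let $J$ and $J'$ be the Choi operators of $\mathcal A_W$ and $\mathcal A_{\mathcal LW}$. Then $\operatorname{tr}_SJ'\le\|\mathcal L\|^2\operatorname{tr}_SJ$. By (1), $J'\le d^{2|S|}\|\mathcal L\|^2\mathcal D_SJ$.

**A partition of unity.** Apply Section II-B with $X=B_0$, and put $T_n=\operatorname{tr}_{R^n}P_n$. By (S2), $\xi\le T_n$ for every symmetric state $\xi$, so $T_n$ is invertible. It commutes with every $u^{\otimes n}$, and hence with every symmetric operator. For a state $\phi$ on $B_0$, define
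$$\Gamma_n(\phi)=T_n^{-1}\phi^{\otimes n}.$$
With $d\phi$ the distribution of the marginal of a uniformly random pure state, (S2) gives
$$0\le\Gamma_n(\phi)\le I,\qquad N\int\Gamma_n(\phi)\,d\phi=I.\tag{11}$$

### 2. Approximation and completion

Let $U:B_0\to B_1E$ be a Stinespring isometry of a channel $\Psi$.

**Lemma 1.** *For each $\delta>0$ there are $c\in(0,\delta]$ and $n_0$, depending only on $\delta$ and the dimensions, with the following property. Let $n\ge n_0$, let $\varphi$ be a state, and put $\phi=\varphi^\top$. If*
$$F\big((\Psi^\varphi)^{\otimes n},\Phi^\varphi\big)\ge e^{-cn}$$
*for some $\Phi\in\mathcal R$, then there is $W$ with*
$$\|W-U^{\otimes n}\Gamma_n(\phi)\|\le e^{-2cn},\qquad\nu(W)\le e^{3\delta n}.$$

*Proof.* Take coefficients $a'_S$ from (10) for the parameter $\delta$, and write $\kappa'=\kappa(\delta)$. Take coefficients $a_S$ for the parameter $\delta_1=\min\{\delta,\kappa'/2\}$, and write $\kappa=\kappa(\delta_1)$. Set
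$$c=\min\{\delta,\kappa/3,\kappa'/6\},\qquad\Gamma=\Gamma_n(\phi).$$

*Step 1: correction on the given input.* By Uhlmann's theorem, $\Phi$ has a Stinespring isometry $V$ with
$$f:=\operatorname{tr}\big[\phi^{\otimes n}(U^\dagger)^{\otimes n}V\big]\ge e^{-cn/2}.$$
Replace $V$ by its average over simultaneous permutations of the input and output sites. This preserves $f$, and (N1) gives $\|V\|\le\nu(V)\le1$.

Define the single-site map $\mathcal P(G)=\operatorname{tr}[\phi U^\dagger G]\,U$. Its norm, as an operator on vectors, is at most $\sqrt{d_0}\le d$. Put
$$V_1=\sum_Sa_S\mathcal P^{\otimes S}(V),\qquad Y=V_1-fU^{\otimes n}.$$
By (N3) and (10), $\|V_1\|\le\nu(V_1)\le e^{\delta_1n}$.

Right multiplication by $\sqrt\phi$ intertwines $\mathcal P$ with the orthogonal projector onto the unit vector $U\sqrt\phi$. Moreover, $\mathcal P^{\otimes n}(V)=fU^{\otimes n}$ and $\|V\sqrt\phi^{\,\otimes n}\|_2\le1$. Hence (10) gives
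$$\|Y\sqrt\phi^{\,\otimes n}\|_2\le e^{-\kappa n}.$$

The positive operator $\Gamma Y^\dagger Y\Gamma$ is symmetric, so its norm is its expectation in a symmetric state $\xi\le T_n$. Since $\Gamma T_n\Gamma=\Gamma\phi^{\otimes n}\le\phi^{\otimes n}$, we get
$$\|Y\Gamma\|^2\le\operatorname{tr}[Y^\dagger Y\phi^{\otimes n}]\le e^{-2\kappa n}.\tag{12}$$

*Step 2: low-degree approximation of $\Gamma$.* Let $\Gamma_S$ denote $\Gamma_{|S|}(\phi)$ acting on the sites $S$, with $\Gamma_\emptyset=I$. Put $\tilde\Gamma=\sum_Sa'_S\Gamma_S$. We claim that
$$\|\tilde\Gamma-\Gamma\|\le e^{-\kappa'n}.\tag{13}$$

Let $\psi_u$ be the projector onto a fixed purification of $\phi$, rotated by a unitary $u$ on $R$. The operator $\int\psi_u^{\otimes j}du$ commutes with every $I\otimes u^{\otimes j}$. By (S1), it has the form $\sum_gG_g\otimes g$, where $g$ runs over the permutations of $R^j$.

This operator is supported on the range of $P_j$, and $(I\otimes g)P_j=(g^{-1}\otimes I)P_j$. It therefore equals $(G\otimes I)P_j$ for some $G$. Tracing out $R^j$ gives $\phi^{\otimes j}=GT_j$. Thus
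$$\int\psi_u^{\otimes j}du=(\Gamma_j(\phi)\otimes I)P_j .$$

A unit vector $v$ in the range of $P_n$ is symmetric on each subset of sites. Consequently,
$$\big((\tilde\Gamma-\Gamma)\otimes I\big)v=\int\Big(\sum_Sa'_S\psi_u^{\otimes S}-\psi_u^{\otimes n}\Big)v\,du .$$
By (10), the right side has norm at most $e^{-\kappa'n}$. Each eigenvalue of the symmetric Hermitian operator $\tilde\Gamma-\Gamma$ is its expectation in some such $v$, by (S2). This proves (13).

*Step 3: conclusion.* Set $W=f^{-1}V_1\tilde\Gamma$. Right multiplication by $\Gamma_S$ is a contraction acting on the sites $S$. So (N3) and (10) give
$$\nu(W)\le e^{cn/2+\delta_1n+\delta n}\le e^{3\delta n}.$$
By (12) and (13),
$$\|W-U^{\otimes n}\Gamma\|\le f^{-1}\big(\|V_1\|\,\|\tilde\Gamma-\Gamma\|+\|Y\Gamma\|\big)\le2e^{-5cn/2}.$$
This is at most $e^{-2cn}$ for large $n$. ∎

**Lemma 2.** *Let $Q$ be a projector on $B_0^n$, and suppose that $\|W-U^{\otimes n}Q\|\le\eta$. Then there is a channel $\Psi'$ such that:*

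1. *$\Psi'\le(\nu(W)^2+1)\Phi$ for some $\Phi\in\mathcal R$;*
2. *on every unit input vector $x$, with any reference, the outputs of $\Psi'$ and $\Psi^{\otimes n}$ differ in trace norm by at most $8\eta+4\|(I-Q)x\|$.*

*Proof.* The operator $W'=W/(1+\eta)$ is a contraction within $2\eta$ of $U^{\otimes n}Q$. Define
$$\Psi'=\mathcal A_{W'}+\operatorname{tr}[(I-W'^\dagger W')(\cdot)]\,\pi^{\otimes n}.$$
This is a channel. Its second summand is at most $\Pi^{\otimes n}\in\mathcal R$, so convexity gives the first claim.

For the second claim, let $\eta'=2\eta+\|(I-Q)x\|$. Then $\|(W'-U^{\otimes n})x\|\le\eta'$. The first summand contributes an error of at most $2\eta'$. The output of the second has trace $1-\|W'x\|^2\le2\eta'$. ∎

## Appendix D. Entropic Conditions for Vanishing Error

### 1. The derivative of the regularized FCME

Assume that erasure is free on $B$, fix $\varphi$, and take $\mathcal R_n$ as in Appendix B. For a state $\xi$ on $B_0B_1$, put
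$$F_n(\xi)=\max_{\Phi\in\mathcal R_n}F(\xi^{\otimes n},\Phi^\varphi),\qquad
D_\Lambda(\xi)=\lim_n-\tfrac1n\log F_n(\xi)\in[0,\infty].$$
The sequence $F_n(\xi)$ is supermultiplicative. It vanishes identically if $\xi$ is orthogonal to $\varphi\otimes\pi$, and otherwise it is always positive. So the limit exists, and $F_n(\xi)\le e^{-nD_\Lambda(\xi)}$.

Let $\mathcal K_\Lambda$ be the set of limits of sequences $\xi_j$ with $D_\Lambda(\xi_j)\to0$.

**Lemma 3.** *The set $\mathcal K_\Lambda$ is nonempty, compact and convex, and its elements have marginal $\varphi$ on $B_0$. For the tests (7), with $K=d_1\sum_iM_i\otimes\omega_i^\top-I$,*
$$\frac d{dt}\Big|_{t=0^+}\bar H(\Lambda;\Omega_t)=-\max_{\xi\in\mathcal K_\Lambda}\operatorname{tr}[K\xi].$$

*Proof.* The set is closed and contains $\varphi\otimes\pi$. The claim about marginals follows from $F_n(\xi)\le F(\xi^{B_0},\varphi)^n$.

If $\xi=(\xi_1+\xi_2)/2$, then
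$$\xi^{\otimes2n}\ge\frac1{2n+1}\,\xi_1^{\otimes n}\vee\xi_2^{\otimes n}.$$
Twirling a product of optimizers gives $F_{2n}(\xi)\ge F_n(\xi_1)F_n(\xi_2)/(2n+1)$. Thus $D_\Lambda$ is midpoint convex, and the closed set $\mathcal K_\Lambda$ is convex.

Put $\omega=I+tK$, which is positive definite for small $t$. Since $J_{\Omega_t}^\top=\sqrt\varphi\,\omega\sqrt\varphi/d_1$, we have $\bar H(\Lambda;\Omega_t)=\log d-g(t)$, where
$$g(t)=\lim_n\tfrac1n\log\max_{\Phi\in\mathcal R_n}\operatorname{tr}[\omega^{\otimes n}\Phi^\varphi]=O(t).$$

*Lower bound.* By (2), $g(t)\ge-D_\Lambda(\xi)-\log\operatorname{tr}[\omega^{-1}\xi]$ for every $\xi$. Passing to limits, each $\xi\in\mathcal K_\Lambda$ satisfies
$$g(t)\ge-\log\operatorname{tr}[\omega^{-1}\xi]=t\operatorname{tr}[K\xi]+O(t^2).$$

*Upper bound.* We use a fidelity-weighted de Finetti argument of the kind in [25]. Take a maximizing $\Phi^\varphi$ to be symmetric, with a purification $v$ as in (S2). Then
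$$v=N\int\langle\psi^{\otimes n}|v\rangle\,|\psi\rangle^{\otimes n}d\psi.$$
If $\psi$ has marginal $\xi$, then $|\langle\psi^{\otimes n}|v\rangle|^2\le F_n(\xi)$. Applying $\sqrt\omega^{\,\otimes n}$ and the triangle inequality gives
$$\operatorname{tr}[\omega^{\otimes n}\Phi^\varphi]\le N^2\sup_\xi e^{-nD_\Lambda(\xi)}\operatorname{tr}[\omega\xi]^n.$$
Hence $g(t)\le\sup_\xi\{t\operatorname{tr}[K\xi]-D_\Lambda(\xi)\}$.

Choose $\xi_t$ within $t^2$ of this supremum. Since $g(t)=O(t)$, we have $D_\Lambda(\xi_t)\to0$ as $t\downarrow0$. All accumulation points of $\xi_t$ therefore lie in $\mathcal K_\Lambda$, and
$$\limsup_{t\downarrow0}\frac{g(t)}t\le\max_{\xi\in\mathcal K_\Lambda}\operatorname{tr}[K\xi].\qquad∎$$

### 2. Proof of Theorem 3

The derivatives exist by Lemma 3. We prove $1\Rightarrow3\Rightarrow4\Rightarrow1$ and $4\Rightarrow2\Rightarrow3$.

**1 ⇒ 3.** If $p\Psi_n\le\Phi\in\mathcal R_n$, then
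$$F\big((\Psi^\varphi)^{\otimes n},\Phi^\varphi\big)\ge p\,F\big((\Psi^\varphi)^{\otimes n},\Psi_n^\varphi\big).$$
The last fidelity tends to one.

**3 ⇒ 4.** Fix $\delta>0$, and take $c$ from Lemma 1. Let $f_n(\varphi)$ be the maximum in Statement 3. It is continuous in $\varphi$ and supermultiplicative in $n$. Also $f_1\ge1/d$, because $\Psi\le d\,\Pi$.

Each $\varphi$ has a neighbourhood on which $f_l>e^{-cl/2}$ for some $l$. By compactness, these $l$ can be bounded by a common $l_0$. Splitting $n$ into blocks of length $l$ and single sites gives
$$f_n(\varphi)\ge d^{-l_0}e^{-cn/2}\ge e^{-cn}$$
for all $\varphi$ simultaneously, once $n$ is large.

By (11) and Carathéodory's theorem, $I=N\sum_iq_i\Gamma_n(\phi_i)$ for a finite probability vector $q$. Lemma 1, applied with $\mathcal R=\mathcal R_n$, provides an operator $W_i$ for each $\phi_i$. Then $W=N\sum_iq_iW_i$ satisfies
$$\|W-U^{\otimes n}\|\le Ne^{-2cn},\qquad\nu(W)\le Ne^{3\delta n}.$$
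Apply Lemma 2 with $Q=I$. For large $n$, the resulting channel has diamond error at most $e^{-cn}$ and conversion weight at least $e^{-7\delta n}$. Since $\delta$ was arbitrary, Statement 4 follows.

**4 ⇒ 1.** Let $\delta$ tend to zero sufficiently slowly with $n$.

**4 ⇒ 2.** By Lemma 3, it suffices to show that $\mathcal K_\Psi\subseteq\mathcal K_\Lambda$ for each $\varphi$. Take $\delta$, $c$ and $\Psi_n$ from Statement 4, and let $D_\Psi(\xi)<c$. Choose $\Theta'_n\in\mathcal S_n^{B\Rightarrow B}$ with
$$F\big(\xi^{\otimes n},\Theta'_n\{\Psi^{\otimes n}\}^\varphi\big)=e^{-nD_\Psi(\xi)-o(n)}.$$
By (2), replacing $\Psi^{\otimes n}$ with $\Psi_n$ changes the square root of this fidelity by at most $e^{-cn/2}$. The exponent is therefore unchanged.

The map $e^{-\delta n}\Theta'_n\{\Psi_n\}$ is dominated by an element of $\mathcal R_n$, so $D_\Lambda(\xi)\le D_\Psi(\xi)+\delta$. As $\delta$ was arbitrary, $D_\Psi(\xi_j)\to0$ implies $D_\Lambda(\xi_j)\to0$. This proves the inclusion.

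**2 ⇒ 3.** Fix $\varphi$, and put $\tau=\Psi^\varphi\in\mathcal K_\Psi$. We first show that $\tau\in\mathcal K_\Lambda$. If not, some Hermitian $K$ satisfies
$$\operatorname{tr}[K\tau]>\max_{\xi\in\mathcal K_\Lambda}\operatorname{tr}[K\xi].$$
All these states have marginal $\varphi$, so we may subtract $(\operatorname{tr}_{B_1}K)\otimes\pi$ and assume that $\operatorname{tr}_{B_1}K=0$. Since the $M_i$ form a basis, $K=\sum_iM_i\otimes K_i$ with traceless Hermitian $K_i$. For small $s>0$, the states $\omega_i=(I+sK_i^\top)/d_1$ produce the operator $sK$ in Lemma 3. This contradicts Statement 2.

It remains to deduce that $D_\Lambda(\tau)=0$. Let $\Phi\in\mathcal R_n$ and $\sigma=\Phi^\varphi$. From $\tau\le d_0\,\varphi\otimes I$ and $\varphi\le I$, we obtain
$$\tau^{\otimes S}\otimes\operatorname{tr}_S\sigma\le d^{2|S|}(\mathcal D_S\Phi)^\varphi .$$
It follows that
$$F(\tau^{\otimes S^c},\operatorname{tr}_S\sigma)=F(\tau^{\otimes n},\tau^{\otimes S}\otimes\operatorname{tr}_S\sigma)\le d^{2|S|}F_n(\tau).$$

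For any state $\xi$, put $Y=\sqrt\xi-\sqrt\tau$. Expand $\sqrt\xi^{\,\otimes n}$, and use monotonicity of the fidelity under $\operatorname{tr}_S$:
$$\begin{aligned}
\sqrt{F(\xi^{\otimes n},\sigma)}
&\le\sum_S\sqrt{F\big((Y^2)^{\otimes S}\otimes\tau^{\otimes S^c},\sigma\big)}\\
&\le\sum_S\|Y\|_2^{|S|}\sqrt{F(\tau^{\otimes S^c},\operatorname{tr}_S\sigma)}\\
&\le(1+d\|Y\|_2)^n\sqrt{F_n(\tau)} .
\end{aligned}$$
Therefore
$$D_\Lambda(\tau)\le D_\Lambda(\xi)+2\log\big(1+d\|\sqrt\xi-\sqrt\tau\|_2\big).$$
Apply this to a sequence $\xi_j\to\tau$ with $D_\Lambda(\xi_j)\to0$. We get $D_\Lambda(\tau)=0$, which is Statement 3. ∎

### 3. Proof of Corollary 2

Suppose that the channels $\mathcal E_n$ exist. Then $\mathcal E_n\le e^{o(n)}\mathcal F_n$ with $\mathcal F_n$ free, so the states $\mathcal E_n[\rho^{\otimes n}]$ satisfy Statement 1.

Conversely, Statement 3 provides free channels $\mathcal F_n$ with
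$$f:=\sqrt{F(\mathcal F_n[\rho^{\otimes n}],\tau^{\otimes n})}=e^{-o(n)}.$$
We apply Appendix C to the dynamic system $A_1\to B_1$, with $\mathcal R$ the set of free operations from $A_1^n$ to $B_1^n$. This set is closed under each $\mathcal D_S$, which amounts to erasing the sites $S$ before and after the operation. The target is the replacement channel $\Psi=\operatorname{tr}[\cdot]\,\tau$, and the input state is $\phi=\rho$.

*Step 1: fidelity in the presence of a reference.* Let $\psi$ be the canonical purification of $\rho$. Write $\mathcal T=\mathcal G'\circ\mathcal G$ as in (S1), with intermediate system $R'$ of dimension at most $N$. Put
$$\theta=(\mathcal G\otimes\mathcal F_n)[\psi^{\otimes n}],\qquad\theta^{R'}=\sum_ir_i|i\rangle\langle i|,\qquad
\alpha_i=\big\|\sqrt\theta\,(|i\rangle\langle i|\otimes\sqrt\tau^{\,\otimes n})\big\|_1 .$$

By Uhlmann's theorem, $\tau^{\otimes n}$ has an extension to $R'$ whose fidelity with $\theta$ is $f^2$. By (1), this extension is at most $N\,I\otimes\tau^{\otimes n}$. Hence $f\le\sqrt N\sum_i\alpha_i$, and some $i$ has $\alpha_i\ge fN^{-3/2}$. Cauchy–Schwarz gives $\alpha_i\le\sqrt{r_i}$, so
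$$\sqrt{F(\theta,\theta^{R'}\otimes\tau^{\otimes n})}\ge\sqrt{r_i}\,\alpha_i\ge\alpha_i^2\ge f^2N^{-3}.$$

Now apply $\mathcal G'$ to $R'$. Since $\psi^{\otimes n}$ is invariant under joint permutations, $\theta$ becomes $(\mathrm{id}\otimes\mathcal F_n\circ\mathcal T)[\psi^{\otimes n}]$. The other state becomes $(\mathrm{id}\otimes\Psi^{\otimes n})[\psi^{\otimes n}]$. The channel $\mathcal F_n\circ\mathcal T$ is free, so the hypothesis of Lemma 1 holds for every $\delta$ and all large $n$.

*Step 2: normalization.* Let $W$ be given by Lemma 1, and write $\Gamma=\Gamma_n(\rho)$. Let $Q$ project onto the eigenvalues of $\Gamma$ that are at least $e^{-cn}$. Since $\rho^{\otimes n}=T_n\Gamma$ and $\operatorname{tr}T_n=N$,
$$\operatorname{tr}[\rho^{\otimes n}(I-Q)]\le Ne^{-cn}.$$

The isometry $U$ of the replacement channel moves its input into the environment and prepares a purification of $\tau$. Let $G$ be the operator $\Gamma^{-1}Q$ acting on the environment's copy of the input, with the inverse taken on the range of $Q$. Then $\|G\|\le e^{cn}$ and $GU^{\otimes n}\Gamma=U^{\otimes n}Q$. Together with (N2), this gives
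$$\|GW-U^{\otimes n}Q\|\le e^{-cn},\qquad\nu(GW)\le e^{4\delta n}.$$

Lemma 2 now yields a channel $\mathcal E_n$ of global robustness at most $e^{8\delta n}$, whose error on $\rho^{\otimes n}$ tends to zero. Letting $\delta$ tend to zero sufficiently slowly completes the proof. ∎

## References

[1] K. Ji and E. Chitambar, "Entropic and operational characterizations of dynamic quantum resources," arXiv:2112.06906.

[2] R. Takagi and B. Regula, "General resource theories in quantum mechanics and beyond: Operational characterization via discrimination tasks," *Phys. Rev. X* 9, 031053, 2019.

[3] G. Gour and C. M. Scandolo, "Dynamical resources," arXiv:2101.01552.

[4] A. Jenčová, "A general theory of comparison of quantum channels (and beyond)," arXiv:2002.04240.

[5] I. George and E. Chitambar, "Cone-restricted information theory," arXiv:2206.04300.

[6] K. Fang, H. Fawzi, and O. Fawzi, "Generalized quantum asymptotic equipartition," arXiv:2411.04035.

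[7] S. Beigi, R. Rubboli, and M. Tomamichel, "Additivity of quantum relative entropies as a single-copy criterion," arXiv:2507.05696.

[8] H. Zhu, L. Chen, and M. Hayashi, "Additivity and non-additivity of multipartite entanglement measures," *New J. Phys.* 12, 083002, 2010.

[9] J. M. Renes, "Relative submajorization and its use in quantum resource theories," arXiv:1510.03695.

[10] C. Perry, P. Vrana, and A. H. Werner, "The semiring of dichotomies and asymptotic relative submajorization," arXiv:2004.10587.

[11] M. Hayashi and H. Yamasaki, "Generalized quantum Stein's lemma and second law of quantum resource theories," arXiv:2408.02722.

[12] L. Lami, "A solution of the generalised quantum Stein's lemma," arXiv:2408.06410.

[13] M. Gao, Z. Ji, and C. Liu, "A generalized Stein lemma for quantum channels," arXiv:2609.30762.

[14] S. Finski, "Submultiplicative norms and filtrations on section rings," arXiv:2210.03039.

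[15] S. Beigi and M. Tomamichel, "Strong converses for quantum channel capacities from blowing-up lemmata," arXiv:2609.11771.

[16] D. Grinko and L. Lami, "Sample complexity of quantum resource testing via one-shot quantum blurring," arXiv:2607.24712.

[17] M. Christandl, R. König, G. Mitchison, and R. Renner, "One-and-a-half quantum de Finetti theorems," *Commun. Math. Phys.* 273, 473–498, 2007.

[18] M. Christandl, R. König, and R. Renner, "Postselection technique for quantum channels with applications to quantum cryptography," *Phys. Rev. Lett.* 102, 020504, 2009.

[19] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *Proc. 40th FOCS*, 358–368, 1999.

[20] N. Bourbaki, *Théories spectrales*, Ch. I, §4, Hermann, 1967.

[21] V. Strassen, "The asymptotic spectrum of tensors," *J. Reine Angew. Math.* 384, 102–152, 1988.

[22] E. Tang, J. Wright, and M. Zhandry, "Conjugate queries can help," preprint, 2025; F. Girardi, F. A. Mele, and L. Lami, "Random purification channel made simple," preprint, 2025.

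[23] F. G. S. L. Brandão and G. Gour, "Reversible framework for quantum resource theories," *Phys. Rev. Lett.* 115, 070503, 2015.

[24] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, 2018.

[25] C. Lancien and A. Winter, "Flexible constrained de Finetti reductions and applications," *J. Math. Phys.* 58, 092203, 2017.
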